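# A MIDPOINT PROOF OF ROCKAFELLAR'S THEOREM ON RECOVERING PRIMAL SOLUTIONS FROM THE AUGMENTED DUAL

Claude

*Autonomous unpublished manuscript*

Rockafellar proved in 1973 that, for a convex program with finite asymptotic optimal value, points which minimize the penalty Lagrangian with errors tending to zero, along a bounded maximizing sequence for the dual, form an asymptotically minimizing sequence for the primal. We prove this theorem, under the original hypotheses, by evaluating the Lagrangian at a midpoint and expanding one square. The proof uses no conjugate functions, no separation or minimax theorem, and no differentiability of the dual. The equality of the dual and asymptotic optimal values, which the original proof quotes, is here part of the conclusion.

## 1. Introduction

Consider the problem

$$\text{(P)}\qquad \text{minimize } f_0(x)\ \text{ over } x\in X,\quad\text{subject to } f_i(x)\le 0,\quad i=1,\dots,m,$$

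where $X$ is a nonempty convex subset of a real linear space and the functions $f_i:X\to\mathbf R$, $i=0,\dots,m$, are convex. No topology on $X$ is assumed, and (P) need not have feasible points.

For equality constraints, Hestenes [3] and Powell [6] proposed minimizing a Lagrangian augmented by a quadratic penalty. Rockafellar [7] studied its counterpart for (P). His main result [7, Theorem 4.1], restated as Theorem 3.1 below, turns bounded maximizing sequences for the dual into asymptotically minimizing sequences for (P). It does not matter which algorithm produced the multipliers, and the subproblems need only be solved approximately in value.

The proof in [7] proceeds through the structure of the dual function. Conjugate duality identifies this function as a quadratic regularization of the ordinary dual. Differentiability and a quadratic lower estimate follow. One lemma then shows that the dual gradient is small, and another that it is close to the constraint residual. Finally, the asymptotic duality theorem identifies the limit of the objective values.

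Later estimates for subproblems solved approximately in value rest on the same structure. The proximal estimate of [9, Proposition 6] is derived in [1, Proposition 1.3] from a minimax theorem, and the inexact oracle of Necoara, Patrascu and Glineur [5, Theorem 3.2] uses the Lipschitz continuity of the dual gradient. The nonconvex theory of [8] concerns a different dual problem, in which the penalty parameter also varies.

The closest argument known to us is that of Liu, Liu and Ma [4, Lemma 3.1], which extends estimates for smooth problems due to Devolder, Glineur and Nesterov [2] and others. They show directly that a multiplier update raises the dual value by a multiple of the squared residual, less an error. We too bound the residual by the available dual ascent, and that idea is not new. Their derivation, however, is for linear equality constraints and a stopping test on a partial linearization of the subproblem. Theorem 3.1 supplies only a test on its value.

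Our observation is that the test on the value is enough if one takes *half* of the usual multiplier step. The ascent inequality is then just the convexity inequality at a midpoint, with its terms regrouped. Comparison with a midpoint is itself a classical device, familiar from the proof of the projection theorem in Hilbert space.

Sections 2 and 3 contain the whole proof and rely on no outside result. Section 4, which is not needed for it, derives the rate comparison of [7] from the same estimate under a quadratic growth condition.

## 2. The penalty Lagrangian and weak duality

Fix $r>0$ and write $f=(f_1,\dots,f_m)$. For $x\in X$ and $y\in\mathbf R^m$, the *penalty Lagrangian*, the dual function and the dual optimal value are

$$L(x,y)=f_0(x)+\frac1{4r}\sum_{i=1}^m\big[\max\{0,\,y_i+2rf_i(x)\}^2-y_i^2\big],$$

$$g(y)=\inf_{x\in X}L(x,y),\qquad d=\sup_{y\in\mathbf R^m} g(y).$$

As in [7], we use slack variables. Call $(x,u)\in X\times\mathbf R^m$ *admissible* if $f(x)\le u$ componentwise, and put

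$$\ell(x,u;y)=f_0(x)+y\cdot u+r|u|^2 .$$

The expression $y_iu_i+ru_i^2=[(y_i+2ru_i)^2-y_i^2]/4r$ is least, subject to $u_i\ge f_i(x)$, at $u_i=\max\{f_i(x),-y_i/2r\}$. Hence

$$L(x,y)=\min_{u\ge f(x)}\ell(x,u;y),\qquad g(y)=\inf_{(x,u)\text{ admissible}}\ell(x,u;y). \tag{2.1}$$

A sequence $\{x^k\}$ in $X$ is *asymptotically feasible* if $\limsup_k f_i(x^k)\le0$ for $i=1,\dots,m$. The *asymptotic optimal value* $v$ is the infimum of $\limsup_k f_0(x^k)$ over these sequences, and those attaining it are *asymptotically minimizing*.

Given any asymptotically feasible $\{x^k\}$, the vectors with components $w_i^k=\max\{0,f_i(x^k)\}$ tend to $0$. For each fixed $y$, (2.1) gives $g(y)\le f_0(x^k)+y\cdot w^k+r|w^k|^2$, and so $g(y)\le\limsup_k f_0(x^k)$. Therefore

$$d\le v. \tag{2.2}$$

## 3. From dual sequences to primal sequences

**Theorem 3.1** (Rockafellar). *Assume that $v$ is finite. Let $\{y^k\}$ be a bounded sequence in $\mathbf R^m$ with $g(y^k)\to d$, and let $x^k\in X$ satisfy*

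$$L(x^k,y^k)-g(y^k)\le\alpha_k,\qquad\alpha_k\to0. \tag{3.1}$$

*Then $\{x^k\}$ is asymptotically minimizing for* (P). *Moreover, $f_0(x^k)\to v=d$.*

One inequality is needed.

**Lemma 3.2.** *For every admissible $(x,u)$ and every $y\in\mathbf R^m$,*

$$2g(y)\le \ell(x,u;y)+g(y+ru)-\tfrac r2|u|^2. \tag{3.2}$$

**Proof.** Let $(x',u')$ be admissible. By convexity, the midpoint of $(x,u)$ and $(x',u')$ is admissible. Using it in (2.1), together with the convexity of $f_0$, we obtain

$$\begin{aligned}2g(y)&\le f_0(x)+f_0(x')+y\cdot(u+u')+\tfrac r2|u+u'|^2\\&=\ell(x,u;y)+\ell(x',u';y+ru)-\tfrac r2|u|^2-\tfrac r2|u'|^2 .\end{aligned}$$

Drop the last term and take the infimum over $(x',u')$. ∎

**Proof of Theorem 3.1.** By (3.1) and (2.2), the numbers $g(y^k)$ and $d$ are finite. Put $\delta_k=d-g(y^k)$, and use (2.1) to choose $u^k\ge f(x^k)$ with $\ell(x^k,u^k;y^k)=L(x^k,y^k)$. Since $g(y^k+ru^k)\le d$, the lemma gives

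$$\tfrac r2|u^k|^2\le\big[L(x^k,y^k)-g(y^k)\big]+\big[d-g(y^k)\big]\le\alpha_k+\delta_k. \tag{3.3}$$

Thus $u^k\to0$, and $\{x^k\}$ is asymptotically feasible. By (3.1), $L(x^k,y^k)\to d$. As $\{y^k\}$ is bounded,

$$f_0(x^k)=L(x^k,y^k)-y^k\cdot u^k-r|u^k|^2\to d. \tag{3.4}$$

The definition of $v$ now gives $v\le d$, and (2.2) gives $v=d$. ∎

## 4. Rates of convergence

In this section $X\subset\mathbf R^n$, and $(\bar x,\bar y)$ satisfies the Kuhn–Tucker conditions. That is, $f(\bar x)\le0$, $\bar y\ge0$, $\bar y\cdot f(\bar x)=0$, and $\bar x$ minimizes $f_0+\bar y\cdot f$ over $X$. We assume also that, for some $c,\rho>0$,

$$L(x,\bar y)\ge f_0(\bar x)+c|x-\bar x|^2\quad\text{whenever } x\in X,\ |x-\bar x|\le\rho. \tag{4.1}$$

This growth condition follows from the hypotheses of [7, Section 5]. There $\bar x\in\operatorname{int}X$, the $f_i$ are twice continuously differentiable near $\bar x$, and $\bar y_i>0$ on the set $I$ of active indices. Near $\bar x$ we then have

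$$L(\cdot,\bar y)=f_0+\sum_{i\in I}(\bar y_if_i+rf_i^2).$$

At $\bar x$ this function has value $f_0(\bar x)$, gradient zero, and Hessian $H+2r\sum_{i\in I}\nabla f_i(\bar x)\nabla f_i(\bar x)^T$, where $H=\nabla^2(f_0+\bar y\cdot f)(\bar x)$. The matrix $H$ is positive semidefinite by convexity, and is assumed in [7] to be positive definite on the subspace orthogonal to the active gradients. The Hessian is therefore positive definite, and Taylor's formula gives (4.1).

The next statement thus contains [7, Corollary 5.3].

**Corollary 4.1.** *Under the Kuhn–Tucker conditions and* (4.1), *let the sequences be as in Theorem 3.1. Then $x^k\to\bar x$. If also $\alpha_k\le q\,[d-g(y^k)]$ for some $q>0$ and all large $k$, there is an $s>0$ such that*

$$|x^k-\bar x|\le s\,|y^k-\bar y|\quad\text{for all large }k.$$

**Proof.** Every admissible pair satisfies $f_0(x)+\bar y\cdot u\ge f_0(\bar x)$, so

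$$\ell(x,u;y)\ge f_0(\bar x)+(y-\bar y)\cdot u+r|u|^2\ge f_0(\bar x)-|y-\bar y|^2/4r.$$

Taking $y=\bar y$ and using $d\le v\le f_0(\bar x)$, we find $d=f_0(\bar x)$. Taking $y=y^k$, we find $\delta_k\le e_k^2/4r$, where $e_k=|y^k-\bar y|$. Furthermore,

$$L(x^k,\bar y)\le\ell(x^k,u^k;\bar y)\le d+\alpha_k+e_k|u^k|,$$

and the right side tends to $d$.

The convex function $L(\cdot,\bar y)$ equals $d$ at $\bar x$, so by (4.1) it is at least $d+c\rho^2$ at all points of $X$ farther than $\rho$ from $\bar x$. Hence (4.1) applies to $x^k$ for large $k$, and

$$c|x^k-\bar x|^2\le\alpha_k+e_k|u^k|\to0.$$

If $\alpha_k\le q\delta_k$, then $\alpha_k\le qe_k^2/4r$, and (3.3) gives $|u^k|\le(e_k/r)\sqrt{(1+q)/2}$. The last display then yields the assertion. ∎

**Remarks.** (a) Lemmas 4.2 and 4.3 of [7] together give $r|u^k|^2\le(\sqrt{\alpha_k}+\sqrt{\delta_k})^2$, which is sharper than (3.3) by at most a factor of two. Our argument gives this too. Replace the midpoint by the combination with weights $1-\lambda$ and $\lambda$, where $0<\lambda<1$. The same expansion yields

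$$g(y)\le(1-\lambda)\,\ell(x,u;y)+\lambda\, g\big(y+2r(1-\lambda)u\big)-r\lambda(1-\lambda)|u|^2 .$$

Hence $r|u^k|^2\le\alpha_k/\lambda+\delta_k/(1-\lambda)$, and it remains to take the infimum over $\lambda$.

(b) The boundedness of $\{y^k\}$ enters the proof of Theorem 3.1 only through the term $y^k\cdot u^k$ in (3.4). By (3.3), it can be weakened to $|y^k|^2(\alpha_k+\delta_k)\to0$.

It cannot be omitted, even when the subproblems are solved exactly. Let $X=\{x\in\mathbf R^2:x_1>0\}\cup\{0\}$, $f(x)=x$, and

$$f_0(x)=\sup_{t\in\mathbf R}(-t^2x_1-2tx_2).$$

Thus $f_0(x)=x_2^2/x_1$ for $x_1>0$, $f_0(0)=0$, and $v=0$. Put

$$x^k=(k^{-2},-k^{-1}),\qquad z^k=(k^2,2k),\qquad y^k=z^k-2rx^k.$$

For admissible pairs,

$$\ell(x,u;y^k)=[f_0(x)+z^k\cdot u]+r|u-x^k|^2-r|x^k|^2\ge-r|x^k|^2,$$

with equality at $x=u=x^k$. So $x^k$ minimizes $L(\cdot,y^k)$ and $g(y^k)\to0=d$, while $f_0(x^k)=1$ for every $k$.
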